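# Multigraph Augmentation under $k$-Vertex-Connectivity and Edge-Connectivity Requirements: Polynomial for Bounded Requirements, NP-Hard in General for $k\ge 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of adding the fewest edges to an undirected multigraph so that it becomes $k$-vertex-connected and every pair $x,y$ is joined by $r(x,y)$ edge-disjoint paths. For fixed $k$, either requirement alone can be met optimally in polynomial time. Ishii, Nagamochi and Ibaraki solved the combined problem for $k=2$, and for $k=3$ with a fixed uniform $r$. We prove that it is strongly NP-hard for every fixed $k\ge4$, even if the graph is $(k-1)$-vertex-connected and $r$ is a single number $\ell$ given in the input. For fixed $k\ge6$, it is NP-hard to come within $\varepsilon\ell$ edges of the optimum for some $\varepsilon>0$, which matches the known additive error $O(\ell)$. In contrast, when $\max r$ is fixed, we solve the problem in polynomial time for every fixed $k\ge3$ and every input graph, also if simplicity must be preserved. The case $k=3$ with unbounded $r$ remains open.

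**Keywords:** undirected multigraph, edge-connectivity, vertex-connectivity, graph augmentation, edge-splitting, NP-hardness.

## 1 Introduction

Let $G=(V,E)$ be a loopless undirected multigraph with $n$ vertices, called simply a graph below. It is *$k$-vertex-connected* if $n>k$ and it stays connected when fewer than $k$ vertices are deleted. For $r:\binom V2\to Z^+$, it is *$r$-edge-connected* if every pair $x,y$ is joined by $r(x,y)$ edge-disjoint paths. A graph with both properties is *$(r,k)$-connected*. The problem $\mathrm{EVAP}(r,k)$ asks for a smallest set $F$ of new edges such that $G+F$ is $(r,k)$-connected. Any two vertices may be joined, any number of times. We write $\mathrm{opt}(G)$ for the optimal size, and $\mathrm{EVAP}(\ell,k)$ for the case $r\equiv\ell$. We assume $n>k$ and, without loss of generality, $r\ge k$. Put $R=\max r(x,y)$.

For edge-connectivity alone, Frank [8] gave a polynomial algorithm for arbitrary $r$. For vertex-connectivity alone, Jackson and Jordán [12] gave one for every fixed $k$, and Végh [17] gave one for arbitrary $k$ when $G$ is $(k-1)$-vertex-connected. Recent parameterized results, such as those of Korhonen and Thorup [13], also treat the two kinds of connectivity separately.

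The combined problem was studied in a series of papers by Ishii, Nagamochi and Ibaraki. In [10], our starting point, they proved a min-max formula and gave a polynomial algorithm for $\mathrm{EVAP}(r,2)$. For fixed $R$ they also solved its simplicity preserving version, extending Bang-Jensen and Jordán [2]. They solved $\mathrm{EVAP}(\ell,3)$ for fixed $\ell$ [9]. For $k\ge4$ and a $(k-1)$-vertex-connected input, they solved $\mathrm{EVAP}(\ell,k)$ with $O(\ell)$ surplus edges [11]. To our knowledge, neither an exact polynomial algorithm nor a hardness result was known for any $k\ge4$.

We prove both kinds of result, and the size of the edge requirement separates them.

1. If $3\le k\le R$ are fixed, then $\mathrm{EVAP}(r,k)$ and its simplicity preserving version are solvable in polynomial time on all graphs. Moreover, the formula of [10] extends to all instances with a large optimum, apart from one explicit family (Theorems 3.1 and 7.1).
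2. If $\ell$ is part of the input, then $\mathrm{EVAP}(\ell,k)$ is strongly NP-hard for each fixed $k\ge4$ (Theorem 8.1).
3. For each fixed $k\ge6$, the error $O(\ell)$ of [11] cannot be reduced to $o(\ell)$ unless P = NP (Theorem 8.2).

Section 2 gives the lower bound and the tools for edge-splitting. Section 3 describes the algorithm, and Sections 4–6 prove its correctness. Section 7 treats simple graphs. Section 8, which can be read independently, contains the hardness results. Section 9 concludes the paper.

## 2 Preliminaries

In Sections 2–7, the integers $3\le k\le R$ are fixed, and a *constant* is a number that depends only on them.

### 2.1 Definitions

A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$. We denote by $d_G(X)$ the number of edges leaving $X$, by $\Gamma_G(X)$ the set of vertices outside $X$ that are adjacent to $X$, and by $p(G)$ the number of components. The function $|\Gamma_G(\cdot)|$ is submodular. A set $X$ is *connected* if $G[X]$ is connected. Components are identified with their vertex sets. A component $C$ of $G-Z$ is *full* if $\Gamma_G(C)=Z$.

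Put $r(X)=\max\{r(x,y)\mid x\in X,\ y\notin X\}$. Then $G$ is $r$-edge-connected if and only if $d_G(X)\ge r(X)$ for all cuts $X$. A set $F$ of new edges is a *solution* if $G+F$ is $(r,k)$-connected. It is *simple over $G$* if it has no loop and none of its edges is parallel to another edge of $G+F$.

### 2.2 Lower Bounds

A solution $F$ has at least $r(X)-d_G(X)$ edges leaving each cut $X$. If $X\cup\Gamma_G(X)\ne V$ and $j=k-|\Gamma_G(X)|>0$, it also has at least $j$ edges leaving $X$, because $(G+F)-\Gamma_G(X)$ is $j$-vertex-connected and hence $j$-edge-connected. Following [10], define
$$\alpha(G)=\max\Big\{\sum_{X\in\mathcal X}\big(r(X)-d_G(X)\big)+\sum_{Y\in\mathcal Y}\big(k-|\Gamma_G(Y)|\big)\Big\},\tag{2.1}$$
where all the cuts listed in $\mathcal X$ and $\mathcal Y$ are pairwise disjoint, and $Y\cup\Gamma_G(Y)\neq V$ for $Y\in\mathcal Y$. A solution must also connect $G-K$ whenever $|K|=k-1$. Put
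$$\beta(G)=\max_{|K|=k-1}p(G-K)-1,\qquad \gamma(G)=\max\{\lceil\alpha(G)/2\rceil,\ \beta(G)\}.$$
Since an edge has two ends, we obtain the following.

**Lemma 2.1** $\mathrm{opt}(G)\ge\gamma(G)$. □

### 2.3 Edge-Splitting

As in [8, 10], we first attach edges from an auxiliary vertex and then split them off in pairs. We call these edges *stubs*, and regard a set $U$ of stubs as a multiset of vertices. For a graph $H$ on $V$, let $\mu(X)$ be the number of stubs in $X$, and put $f(X)=|\Gamma_H(X)|+\mu(X)$. We call $U$ *valid* for $H$ if
$$d_H(X)+\mu(X)\ge r(X)\quad\text{for all cuts }X,\tag{2.2}$$
$$f(X)\ge k\quad\text{for all nonempty }X\subseteq V.\tag{2.3}$$
It is *valid on* a cut $C$ if both inequalities hold for all nonempty $X\subseteq C$.

*Splitting* two stubs replaces them by an edge between their vertices. This never increases the left side of (2.2) or (2.3). A *good splitting* of $U$ is a pairing of all its stubs that yields a solution which is simple over $H$.

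A *$t$-piece* is a connected set $X$ with $f(X)\le t$. We call $U$ *$t$-local* if every stub lies in a $t$-piece. A connected union of a $t$-piece and a $t'$-piece is a $(t+t')$-piece.

**Lemma 2.2** For each vertex $u$, at most $t4^t$ stubs lie in $t$-pieces containing $u$.

**Proof:** We use the bound on important separators [4, 15]. For nonadjacent vertices $u,s$, there is a family of at most $4^t$ vertex sets, each of size at most $t$ and separating $u$ from $s$, with the following property. The component of $u$ left by any $u$–$s$ separator of size at most $t$ is contained in the component of $u$ left by some member of the family.

Add a vertex $s$, and join it to each stub by a path of length two. The neighbors of a $t$-piece $X\ni u$ now form a $u$–$s$ separator of size $f(X)$. Hence $X$ lies in the component $X'$ of $u$ left by some member $S$. The middle vertex of the path of each stub in $X'$ belongs to $S$, so $X'$ contains at most $t$ stubs. □

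The next lemma completes a splitting around a separator with many components. The use of a tree for this purpose is known for vertex-connectivity [12, 14].

**Lemma 2.3** Let $1\le|Z|\le k-1$, and let $H-Z$ have at least $R$ full components. Let $F$ be a set of new edges on $V-Z$ whose ends, taken as stubs, are valid on every component of $H-Z$. Assume that $(H+F)-B$ is connected whenever $B\supseteq Z$ and $|B|<k$. Let $Q$ be the graph formed by $F$ on the components of $H-Z$, and assume that

(a) $Q$ is a tree, or

(b) $Q$ is obtained from a multigraph, possibly with loops, by subdividing every edge at least three times, and all subdividing nodes are full components.

Then $H+F$ is $(r,k)$-connected, and $F$ is simple over $H$.

**Proof:** The graph $Q$ is simple, which gives the last assertion. By (2.3), a node of degree one in $Q$ is full.

We first show that the edges $e$ at any node $C$ lead into pairwise disjoint connected subgraphs $Q_e$ of $Q-C$, each containing a full node. In (a), take the branches at $C$. In (b), take the neighbors of $C$ as single nodes, unless $C$ is a subdividing node next to an original node $C'$ that is not full. In that case $C'$ has another neighbor, which we add to it. This node is not adjacent to $C$, because each edge is subdivided at least three times.

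Let $|B|<k$ and $Z\not\subseteq B$. Some full component avoids $B$, so $Z-B$ lies in one component of $(H+F)-B$. Suppose that $X$ is another component. Choose a node $C$ with $X'=X\cap C\ne\emptyset$. Then $\Gamma_H(X')\subseteq B\cap(C\cup Z)$. For each $e\in F$ with an end in $X'$, the union of the nodes of $Q_e$ is connected and is adjacent to both $X'$ and $Z-B$. It therefore meets $B$. Thus $|B|\ge f(X')\ge k$, a contradiction.

Finally, let $X$ be a cut. If it separates two vertices of $Z$, the full components give $d_H(X)\ge R$. Otherwise we may assume $X\cap Z=\emptyset$. Take $x\in X$ and $y\notin X$ with $r(x,y)=r(X)$, let $C$ be the node containing $x$, and put $X'=X\cap C$. Every edge of $H$ leaving $X'$ leaves $X$. Every $e\in F$ with an end in $X'$ starts a path through $Q_e$ to $Z$, and these paths supply further distinct edges leaving $X$. Hence $d_{H+F}(X)\ge d_H(X')+\mu(X')\ge r(x,y)$. □

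## 3 A Polynomial Time Algorithm for Bounded Requirements

Let $|Z|=k-2$. A *$Z$-bead* is a full component of $G-Z$ on which some set of two stubs is valid. For each bead we fix two such stubs, its *entry* and its *exit*, and we order the beads arbitrarily. For a set $J$ of beads, let $P(J)$ be the edge set that joins the exit of each bead outside $J$ to the entry of the next bead outside $J$.

Let $c\geq 1$ be the constant of Theorem 5.1 below, and put
$$a=54c+kR,\qquad c_0=Ra^2,\qquad c_1=24c+2.$$
Each step is followed by the property that justifies it. The properties are proved in Sections 4–6.

**Algorithm BOUNDED-AUGMENT**

**Input:** A graph $G$ with $n>k$, and a function $r\ge k$ with maximum $R$.

**Output:** The value $\mathrm{opt}(G)$.

**Step I (Small solutions):** Test all sets of at most $c_0$ new edges. If there is a solution among them, output the least size and halt.

**Property 3.1** If Step I does not halt, every valid set for $G$ has more than $a$ stubs.

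**Step II (Lower bound):** Compute a smallest valid set $U^*$ for $G$. Compute $\beta(G)$ by enumeration, and hence $\gamma(G)$.

**Property 3.2** The set $U^*$ can be found in polynomial time. It is $R$-local, and $|U^*|=\alpha(G)$.

**Step III (Few beads):** If every set $Z$ of $k-2$ vertices has fewer than $\gamma(G)-c$ beads, output $\gamma(G)$ and halt.

**Property 3.3** Every graph that reaches Step III satisfies $\mathrm{opt}(G)\le\gamma(G)+c$. If Step III halts, then $\mathrm{opt}(G)=\gamma(G)$.

**Step IV (Many beads):** Choose $Z$ with at least $\gamma(G)-c$ beads. Test all sets consisting of some $P(J)$ with $|J|\le c_1$ and at most $c_1$ further edges. Output the least size of a solution among them.

**Property 3.4** One of the sets tested in Step IV is an optimal solution.

These properties give our first main result.

**Theorem 3.1** For fixed $3\le k\le R$, $\mathrm{EVAP}(r,k)$ can be solved in polynomial time. There is a constant $c_0$ such that every instance satisfies $\gamma(G)\le\mathrm{opt}(G)\le\gamma(G)+c_0$. Moreover,
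$$\mathrm{opt}(G)=\max\{\lceil\alpha(G)/2\rceil,\ \beta(G)\}$$
whenever $p(G-Z)<\gamma(G)-c_0$ for all sets $Z$ of $k-2$ vertices.

**Proof:** Validity and $(r,k)$-connectivity can be tested by maximum flows, so the algorithm computes $\mathrm{opt}(G)$ in polynomial time. To construct a solution, repeatedly find and add an edge $e$ with $\mathrm{opt}(G+e)=\mathrm{opt}(G)-1$.

The upper bound is trivial if Step I halts, and follows from Property 3.3 otherwise. The last hypothesis implies $\gamma(G)>c_0$, so under it the algorithm halts in Step III. □

## 4 Steps I and II

**Proof of Property 3.1:** Let $U$ be valid with $|U|\le a$. Join every two vertices that carry stubs by $R$ edges. If $|B|<k$, every component of $G-B$ contains a stub, by (2.3). If $d_G(X)<r(X)$, both $X$ and $V-X$ contain stubs, by (2.2). Hence these at most $c_0$ edges form a solution. □

**Proof of Property 3.2:** An integer set function $g$ with $g(\emptyset)=0$ is *skew-supermodular* if, for all $X,Y$,
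$$g(X)+g(Y)\le\max\{g(X\cap Y)+g(X\cup Y),\ g(X-Y)+g(Y-X)\}.$$
For such $g$, the set $C(g)=\{x\ge0\mid x(X)\ge g(X)\text{ for all }X\}$ is an integral contra-polymatroid. The minimum $\bar g(A)$ of $x(A)$ over $C(g)$ equals the maximum of $\sum g(X_i)$ over subpartitions of $A$ [1, 8].

The function $g_1=r-d_G$, with value $0$ on $\emptyset$ and $V$, is skew-supermodular [8]. So is $g_2=k-|\Gamma_G|$, with value $0$ on $\emptyset$. Indeed, the first alternative holds if $X\cap Y\neq\emptyset$, and the second holds otherwise.

Valid sets are the integer points of $C(g_1)\cap C(g_2)$. By Edmonds' intersection theorem [5],
$$|U^*|=\max_{A\subseteq V}\big(\bar g_1(A)+\bar g_2(V-A)\big).$$
This is (2.1) without the condition $Y\cup\Gamma_G(Y)\ne V$. Take a maximizing family in which all terms are positive. If some $Y$ violates the condition, all other members lie in $\Gamma_G(Y)$, which has fewer than $k$ vertices. Then $|U^*|\le kR$, contrary to Property 3.1. Thus $|U^*|=\alpha(G)$.

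By minimality, each stub of $U^*$ lies in a set $X$ for which (2.2) or (2.3) holds with equality. The component of $G[X]$ containing the stub is an $R$-piece. In particular, no vertex carries more than $R$ stubs.

To compute $U^*$, place $R$ stubs on every vertex. For $i=1,2$, the sets of stubs whose removal leaves a point of $C(g_i)$ are the independent sets of a matroid, and independence can be tested by maximum flows. Remove a largest common independent set. □

## 5 Step III

Put $q=4R$. The following splitting theorem is the main ingredient of the algorithm.

**Theorem 5.1** There is a constant $c$ with the following property. Let $U_0$ be valid and $q$-local for $G$, where $|U_0|$ is even, $|U_0|>c$ and $|U_0|\ge2\beta(G)$. Then at least one of the following holds.

(i) $U_0$ has a good splitting.

(ii) For some $Z$ with $|Z|=k-2$, all but at most $c$ stubs lie in full components of $G-Z$ that contain exactly two stubs each.

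**Proof of Property 3.3:** We omit the argument $G$. By (2.3), every component of $G-K$ with $|K|=k-1$ contains a stub of $U^*$. Hence $\beta\le\alpha$, and so $\alpha\le2\gamma<2\gamma+2c\le4\alpha$. By taking between one and four copies of each stub of $U^*$, we obtain valid $q$-local sets of sizes $2\gamma$ and $2\gamma+2c$. Theorem 5.1 applies to both.

For the first set, (ii) would give at least $\gamma-c$ beads. So (i) holds if Step III halts, and then $\mathrm{opt}(G)=\gamma$.

For the second set, (ii) would give $p(G-Z)>\gamma\ge\alpha/2$. This is impossible, since every component of $G-Z$ contains at least two stubs of $U^*$. Hence $\mathrm{opt}(G)\le\gamma+c$. □

We now prove Theorem 5.1 through a sequence of claims. A *state* is a pair $(H,U)$ obtained from $(G,U_0)$ by some splittings, such that $U$ is valid for $H=G+F$ and $F$ is simple over $G$. Undoing a splitting in a state gives a state. The $q$-pieces of $(G,U_0)$ are $q$-pieces in every state. All notions below refer to the current state.

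Two stubs are *near* if they lie in a common $2q$-piece. Stubs on equal or adjacent vertices are near. By Lemma 2.2, each stub is near at most $D=2q4^{2q}$ stubs, itself included.

For $|K|=k-1$, a *$K$-leaf* is a full component of $H-K$ with exactly one stub. A *leaf* is a $K$-leaf for some $K$. Suppose that a stub $u$ lies in a leaf, and let $L_u$ be the union of all leaves containing $u$. By submodularity and (2.3), $f(L_u)=k$, so $L_u$ is itself a leaf. We call $\Gamma_H(L_u)$ the *base* of $u$. Two stubs form a *free pair* if they are not near and do not have a common base.

If $u$ lies in a $K$-leaf, then $K\subseteq L_u\cup\Gamma_H(L_u)$. Comparing sizes, we see that
$$\text{the base of }u\text{ is }K,\quad\text{or}\quad K\cap L_u\neq\emptyset.\tag{5.1}$$

**Claim 5.1** The stubs of two $K$-leaves do not form a free pair. Splitting a free pair gives a state.

**Proof:** Let $u,v$ be the stubs of $K$-leaves $X_u,X_v$. If their bases differ, we may assume by (5.1) that $K$ meets $L_u$. Then $L_u\cup X_v$ is a $2k$-piece, so $u$ and $v$ are near.

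Now let $u,v$ be a free pair. Splitting it creates no loop or parallel edge. It can destroy validity only through a set $X$ of one of the following three kinds.

*Case 1: $u,v\in X$ and $d_H(X)+\mu(X)\le r(X)+1$.* Some component $X'$ of $H[X]$ has $r(X')\ge r(X)$. If $X'\neq X$, adding (2.2) for $X'$ and $X-X'$ gives $d_H(X)+\mu(X)\ge r(X)+k$. So $X$ is an $(R+1)$-piece, and $u,v$ are near.

In the other two cases we use the following inequality, which holds for every component $X'$ of $H[X]$:
$$f(X)\ge f(X')+\mu(X-X')\ge k+\mu(X-X').\tag{5.2}$$

*Case 2: $u\in X$, $v\in\Gamma_H(X)$ and $f(X)=k$, or the same with $u,v$ exchanged.* By (5.2), $X$ is connected. Its union with a $q$-piece containing $v$ shows that $u,v$ are near.

*Case 3: $u,v\in X$ and $f(X)\le k+1$.* If $X$ is connected, then $u,v$ are near. Otherwise (5.2) shows that $X$ has two components, each with one stub and with neighbor set $\Gamma_H(X)$ of size $k-1$. This contradicts the first assertion. □

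**Claim 5.2** Let $|K|=k-1$, and let $H-K$ have more than $q$ full components. Then no stub of $U_0$ lies in $K$, and the stub of every $K$-leaf has base $K$.

**Proof:** Suppose that a $q$-piece $L$ meets $K$. Each full component either meets $\Gamma_H(L)$, or lies in $L$ and contributes a stub to it by (2.3). Thus $f(L)>q$, a contradiction. So no $q$-piece meets $K$. The assertions follow from $q$-locality and (5.1). □

**Claim 5.3** If, in the situation of Claim 5.2, $|U|\le2(p(H-K)-1)$, then (i) holds.

**Proof:** No edge of $F$ meets $K$. If the inequality is strict, some edge of $F$ is not a bridge of $H-K$, since otherwise
$$p(G-K)-1=p(H-K)-1+|F|>|U_0|/2\ge\beta(G).$$
Undoing that splitting increases $|U|$ by two, and changes neither the components of $H-K$ nor their neighbor sets. We may therefore assume equality.

Each component contains a stub, so the numbers of stubs in the components form the degree sequence of a tree. Pair the stubs along such a tree, and apply Lemma 2.3(a). □

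**Claim 5.4** Put $\sigma_1=q+3D$. If some state has $\sigma_1$ $K$-leaves for some $K$, then (i) holds.

**Proof:** Let $S$ be the set of their stubs. Split free pairs outside $S$ as long as possible, and let $T$ be the set of remaining stubs outside $S$. The chosen leaves are unaffected. If $T\ne\emptyset$, then $p(H-K)\ge|S|+1$, because $K$ carries no stub. Hence Claim 5.3 applies whenever $|T|\le|S|$, including the case $T=\emptyset$.

Assume $|T|>|S|$. Since $T$ contains no free pair, there is a set $T'\subseteq T$ with $|T-T'|\le D$ whose stubs have a common base $K'$. If $K'=K$, then $p(H-K)\ge|U|-D\ge|U|/2+1$, and Claim 5.3 applies.

If $K'\ne K$, split each stub $v\in T-T'$ in turn with a stub of $S$ or $T'$. Both sets always retain more than $q+D$ stubs, whose bases are $K$ and $K'$ respectively by Claim 5.2. One of these is not the base of $v$, so $v$ has a free partner.

In the end, only stubs of $S$ and $T'$ remain. By symmetry, assume that at least half of them are in $S$. Then $p(H-K)\ge|U|/2+1$, and Claim 5.3 applies. □

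From now on we may assume that no state has $\sigma_1$ $K$-leaves for any $K$. Put $D_1=D+\sigma_1$. In every state,
$$\text{each stub fails to form a free pair with fewer than }D_1-1\text{ other stubs.}\tag{5.3}$$
In particular, we can reserve any set of stubs and split the others until fewer than $D_1$ of them remain.

**Claim 5.5** Put $\sigma_2=2D_1$. Suppose that in some state, for some $K$ with $|K|=k-1$, the graph $H-K$ has $\sigma_2$ full components with exactly two stubs each. Then (i) holds.

**Proof:** Reserve $\sigma_2-1$ of these components. Split the other stubs until a set $T$ of fewer than $D_1$ remains. Let $b\ge1$ be the number of unreserved components of $H-K$. If $|T|\le2(b-1)$, apply Claim 5.3.

Otherwise, since $|T|$ is even and each component has a stub, $T$ can be paired to form a connected multigraph, possibly with loops, on the $b$ components. It has at least one and fewer than $D_1/2$ edges. Use all the reserved components to subdivide its edges, at least three for each edge, and apply Lemma 2.3(b). □

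Call a set $S$ of stubs *linked* if, after deleting any fewer than $k$ vertices or any fewer than $R$ edges from $H$, some component contains all but at most $R$ stubs of $S$.

**Claim 5.6** There is a constant $\sigma_3$ such that (i) holds if some state has a linked set of $\sigma_3$ stubs.

**Proof:** Reserve the linked set, and split the other stubs until fewer than $D_1$ of them remain. Put $t=R+D_1$. After any deletion as above, some *main* component contains all but at most $t$ stubs of $U$.

Define a graph $\Psi$ on $U$ by joining two stubs if they have a common base or lie in a common $(2q+t)$-piece. Its degrees are at most $\Delta=\sigma_1+(2q+t)4^{2q+t}$. Put $\sigma_3=2(\Delta+2)^{2t+1}+1$.

For a set $M$ of disjoint pairs of stubs, a *short cycle* is a cyclic sequence of distinct pairs $u_1v_1,\dots,u_jv_j$ of $M$, with $1\le j\le t$, such that each $v_i$ is adjacent to $u_{i+1}$ in $\Psi$. Choose a largest $M$ without short cycles.

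*All stubs are paired.* We use an exchange in the style of Erdős and Sachs [6]. Suppose that $u,v$ are unpaired. By the choice of $\sigma_3$, some stub $x$ has distance more than $2t+1$ from both in $\Psi+M$. If $x$ is unpaired, we can add $ux$ to $M$. If $xy\in M$, replace $xy$ by $ux$ and $vy$. By the choice of $x$, a new short cycle must use both new pairs, and must contain an alternating path from $x$ to $y$ that avoids them. This path and $xy$ would form a short cycle of $M$. In both cases we have enlarged $M$, a contradiction.

Regard $M$ as a set of edges. It is simple over $H$, since a loop or a parallel edge would give a short cycle with $j\le2$.

*The graph $H+M$ is $r$-edge-connected.* Let $d_H(X)<r(X)$. Replacing $X$ by its complement if necessary, assume that $X$ avoids the main component left by deleting the edges of $H$ that leave $X$. Then $\mu(X)\le t$, and the components $X_1,\dots,X_j$ of $H[X]$ are $(R+t)$-pieces. As there is no short cycle, the edges of $M$ inside $X$ form a forest on these components. Some $X_i$ has $r(X_i)\ge r(X)$, and all have $r(X_i)\ge2$. Therefore
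$$d_{H+M}(X)\ge\sum_{i}\big(d_H(X_i)+\mu(X_i)\big)-2(j-1)\ge r(X).$$

*The graph $H+M$ is $k$-vertex-connected.* Suppose that $|B|<k$ and that $X$ is a component of $(H+M)-B$ avoiding the main component of $H-B$. Then $\mu(X\cup B)\le t$, and the components $X_i$ of $H[X]$ are $(k+t)$-pieces. Let $B'$ be the set of vertices of $B$ joined to $X$ by $M$. The edges of $M$ that meet $X$ form a connected graph on the sets $X_i$ and the vertices of $B'$. As there is no short cycle, this graph is a tree.

No $z\in B'$ lies in any $\Gamma_H(X_i)$. Otherwise the union of $X_i$ and a $q$-piece containing $z$ would be a $(2q+t)$-piece, and the tree path from $X_i$ to $z$ would give a short cycle. Hence each $X_i$ has degree
$$\mu(X_i)\ge k-|\Gamma_H(X_i)|\ge|B'|+1$$
in the tree.

If $B'\ne\emptyset$, all nodes of degree one belong to $B'$. This is impossible in a tree that has a node of degree greater than $|B'|$. If $B'=\emptyset$, two of the $X_i$ have degree one, and by (2.3) they are $B$-leaves. Their stubs are adjacent in $\Psi$ by Claim 5.1, so the tree path between them gives a short cycle. This is again a contradiction. □

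It remains to find one of the configurations above. We use a frame argument of the kind used in [3].

**Claim 5.7** For every $N\ge1$, either $G$ has $N$ disjoint connected sets with at least three stubs of $U_0$ each, or there is a set $W$ with $|W|\le12N$ such that every component of $G-W$ has at most two stubs.

**Proof:** Represent each stub by a new pendant vertex, called a *tip*. Consider forests of maximum degree at most three in which every vertex of degree one is a tip and every component has at least three tips. Let $\Phi$ be such a forest, possibly empty, with the most tips.

Root each component at a tip, and repeatedly cut off a lowest rooted subtree with at least three tips. Each such subtree has at most four tips, and at most two tips per component are left over. So if $\Phi$ has at least $6N$ tips, we obtain the required $N$ sets.

Otherwise let $W$ consist of the vertices of degree three in $\Phi$ and the neighbors of its tips. Then $|W|\le 12N$. Suppose that a component $C$ of $G-W$ has three stubs. Their tips are not in $\Phi$. If $C$ avoids $\Phi$, add to $\Phi$ a minimal tree joining these three tips through $C$. If not, add a shortest path from one of them through $C$ to $\Phi$, which ends at a vertex of degree two. Both contradict the choice of $\Phi$. □

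**Proof of Theorem 5.1:** Suppose that we have a connected set with a stub, and a supply of $D_1$ further connected sets with stubs, all disjoint. By (5.3), we can split a free pair between the first set and some member of the supply. We call this *joining* them. Their union is connected and has lost two stubs.

Put $h=R+\sigma_3+D_1$, and apply Claim 5.7 with $N=(R+\sigma_3)h+D_1$.

*Case 1: there are $N$ disjoint connected sets with at least three stubs each.* Joining them in batches of $h$, we obtain disjoint connected sets $A_1,\dots,A_R,B_1,\dots,B_{\sigma_3}$ with at least $h$ stubs each. By (5.3), we can then split a free pair between every $A_i$ and every $B_j$. Choose a remaining stub in each $B_j$.

Deleting fewer than $R$ vertices or edges leaves some $A_i$ intact. It also leaves all but at most $R$ of the $B_j$ intact and attached to that $A_i$. So the chosen stubs are linked, and Claim 5.6 applies.

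*Case 2: there is a set $W$ as in Claim 5.7.* Group the components of $G-W$ that contain stubs by their neighbor set and their number of stubs. Call a group *large* if it has at least $N'=\sigma_2+\sigma_3+D_1$ members. Each vertex carries at most $q$ stubs, so all but at most
$$c=12Nq+2^{12N+2}N'$$
stubs lie in members of large groups. Since $|U_0|>c$, a large group exists.

Observe that $\sigma_3$ disjoint connected sets with stubs yield a linked set if they have $k$ common neighbors. If the members of a large group have one stub each, they have at least $k-1$ neighbors by (2.3). They cannot have exactly $k-1$, because $N'\ge\sigma_1$. So Claim 5.6 applies. We may thus assume that all members of large groups have two stubs, and hence at least $k-2$ neighbors.

Let $Z$ be the union of their neighbor sets. If $|Z|=k-2$, then (ii) holds. Otherwise choose $K\subseteq Z$ with $|K|=\min\{|Z|,k\}$, and choose distinct large groups whose neighbor sets cover $K$. Joining one member from each gives a connected set with exactly two stubs that is adjacent to all of $K$. Form $\sigma_2+\sigma_3$ disjoint sets in this way. If $|K|=k$, they yield a linked set, and Claim 5.6 applies. If $|K|=k-1$, then $K=Z$, the sets are full components of $H-K$, and Claim 5.5 applies. □

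## 6 Step IV

**Proof of Property 3.4:** Let $\omega$ be the number of $Z$-beads. By Properties 3.1–3.3,
$$\omega\ge\gamma(G)-c>a/2-c\ge\max\{22c+4,R\},\qquad \mathrm{opt}(G)\le\omega+2c.$$
Take an optimal solution. Let $F_Z$ be the set of its edges that meet $Z$, let $F$ be the rest, and put $H=G+F_Z$. The graph $H-Z=G-Z$ has more than one component. So, by Section 2.2, the ends of $F$ are valid on each of them with respect to $H$. In particular, each component contains at least two ends, and at most $4c$ beads contain more than two.

Set one bead aside. Call any other bead *plain* if it contains exactly two ends of $F$, and call all remaining components *special*. There are at least $\omega-4c-1\ge18c+3$ plain beads. Hence the special components contain at most $12c+2$ ends in total.

The graph $(H+F)-Z$ is 2-vertex-connected. So $F$ decomposes into $\theta$ *threads*, where $1\le\theta\le6c+1$. A thread starts at a vertex of a special component, runs through zero or more plain beads, and ends at a vertex of a special component.

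Keep the end vertices of all threads, but redistribute the plain beads. Put three on each thread except the last. Put the others, at least three, on the last thread in their fixed order. Traverse each bead from its entry to its exit. This gives a set $F'$ with $|F'|=|F|$ whose ends are valid on every component.

**Claim 6.1** $(H+F')-Z$ is 2-vertex-connected.

**Proof:** Delete a vertex $z$. Suppose first that $z$ is in a special component. The beads of each new thread form a connected set attached to the same end vertices as before. An old thread without beads had two distinct end vertices, so one of them survives. Hence connectivity is inherited from $(H+F)-Z-z$.

Now suppose that $z$ is in a bead $C$ on a thread $\tau$. The old graph remains connected without the edges and beads of $\tau$, because it is 2-edge-connected. So the same holds for the new graph. By (2.3), every component of $C-z$ contains the entry or the exit of $C$. Thus every surviving vertex on $\tau$ is connected to an end vertex of $\tau$. □

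By Lemma 2.3(b), $F_Z\cup F'$ is a solution, and it is optimal. Let $J$ be the set of beads not on the last thread. Then $|J|\le22c+1$. The solution contains $P(J)$, which has $\omega-|J|-1$ edges, and at most $2c+|J|+1\le c_1$ further edges. □

## 7 Preserving Simplicity

In the problem $\mathrm{SEVAP}(r,k)$ of [10], the input $G$ is simple and $G+F$ must be simple as well.

**Theorem 7.1** For fixed $3\le k\le R$, $\mathrm{SEVAP}(r,k)$ can be solved in polynomial time. If $n>R$, its optimum satisfies the same bounds as in Theorem 3.1, and the same formula under the same hypothesis.

**Proof:** If $n\le R$, there is no solution. Otherwise run the algorithm, testing only edge sets that preserve simplicity. In the proof of Property 3.1, complete a clique on a set of between $R+1$ and $a$ vertices that includes all stubs. Every cut that divides this clique has at least $R$ edges.

Lemma 2.1 and Property 3.2 are unchanged. Property 3.3 holds because good splittings preserve simplicity. In Section 6, start from an optimal simple solution. The set $F'$ is then simple over $H$ by Lemma 2.3. □

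## 8 Unbounded Requirements

We now let $\ell$ be part of the input. A large uniform requirement can encode arbitrary demands on the cuts of a spanning tree. Multiplying tree edges in this way is a standard device; see, for example, [16].

**Lemma 8.1** Let $T$ be a spanning tree of a simple graph $G_0$, with integer demands $\delta(e)\ge0$ on its edges. Put $\ell=2(|E(G_0)|+\max\delta)$. By multiplying the edges of $T$, one obtains a graph $G$ with the following property. The graph $G+F$ is $(\ell,k)$-connected if and only if $G_0+F$ is $k$-vertex-connected and, for every $e\in T$, at least $\delta(e)$ edges of $F$ join the two components of $T-e$.

**Proof:** Choose the multiplicity of $e$ so that the cut defined by $T-e$ has size $\ell-\delta(e)$. This multiplicity is at least $\ell/2$. Every other cut contains two edges of $T$, so it has size at least $\ell$. □

Both reductions use a vertex $w$ that must receive many new edges. These edges do nothing for the vertex-connectivity of a set that already has $w$ as a neighbor.

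**Theorem 8.1** For every fixed $k\ge4$, $\mathrm{EVAP}(\ell,k)$ is strongly NP-hard, even for $(k-1)$-vertex-connected graphs.

**Proof:** We reduce from Vertex Cover. Let the instance have vertex set $N_0$ of size $\nu$, edges $N_1,\dots,N_m$ (as two-element sets, $m\ge1$), and bound $b\le\nu$. An *incidence* of $v$ at *level* $i\in\{0,\dots,m\}$ is a pair $(v,i)$ with $v\in N_i$. There are $\rho=\nu+2m$ incidences. Order the incidences of each $v$ cyclically.

*The core* of $G_0$ is a complete graph. Its vertices are $h_0,\dots,h_{m+1}$, a vertex $w$, a set $A$ of $k-4$ vertices, and two *ports* $y^-_{v,i},y^+_{v,i}$ for each incidence. The tree $T$ contains the path $h_0\cdots h_{m+1}$. It attaches $w$ and $A$ to $h_0$, each $y^-_{v,i}$ to $h_i$, and each $y^+_{v,i}$ to $h_{i+1}$. For $i\ge1$, call $y^-_{v,i}$ the *on-port* and $y^+_{v,i}$ the *off-port*. For $i=0$, reverse these names.

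A *switch* between ports $y,y'$ with *anchor* $z$ consists of two adjacent new vertices, both adjacent to all of $\{y,y',z\}\cup A$. In $T$, one of them is attached to $y$ and the other to $y'$. Add the following:

- for each incidence, a *red* switch between its two ports, with anchor $w$;
- for each incidence, a *blue* switch between its off-port and the on-port of the next incidence of the same vertex, with anchor $h_0$;
- $\rho$ *dummy* vertices, each adjacent to all of $\{w,h_0,h_{m+1}\}\cup A$ and attached to $h_{m+1}$ in $T$.

Every vertex outside the core has $k-1$ neighbors in it, so $G_0$ is $(k-1)$-vertex-connected. The tree edge between a port and its $h_i$ has demand 1. Further,
$$\delta(wh_0)=\rho,\qquad\delta(h_0h_1)=\rho+\nu-2b,\qquad\delta(h_ih_{i+1})=\rho\quad(1\le i\le m).$$
All other demands are 0. Lemma 8.1 gives an instance of polynomial size, counting parallel edges. We show that it has a solution with at most $2\rho$ edges if and only if there is a vertex cover of size at most $b$.

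Let $F$ be such a solution. It needs $\rho$ ends at $w$, one in each of the $2\rho$ switches, and one at each dummy. These are all its ends. The only new edge of a red switch or a dummy cannot go to $w$, which is already among its $k-1$ neighbors. Hence $w$ is joined exactly to the blue switches.

Say that a switch *serves* the port to which its end of $F$ is attached in $T$. Every port must be served. The ports and switches of a vertex $v$ form a cycle, so there are just two possibilities. Either the red switches of $v$ serve its on-ports and the blue ones serve its off-ports, or the reverse holds. In the first case, call $v$ *selected*.

Let $X_i$ be the component of $T-h_ih_{i+1}$ that contains $w$. Let $\rho_i$ be the number of incidences of level less than $i$. Let $s_i$ be the number of red switches of level $i$ whose end is in $X_i$. The set $X_i$ contains $2\rho_i+|N_i|$ ports, each served once. It therefore contains $\rho_i+s_i$ red ends and $\rho_i+|N_i|-s_i$ blue ends. It contains no dummy. So the number of edges of $F$ leaving $X_i$ is at most
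$$\big(\rho-(\rho_i+|N_i|-s_i)\big)+(\rho_i+s_i)=\rho-|N_i|+2s_i,\tag{8.1}$$
with equality if every red switch is joined to a dummy.

For $i\ge1$, $s_i$ is the number of selected ends of the edge $N_i$, and the demand gives $s_i\ge1$. For $i=0$, $s_0$ is the number of unselected vertices, and the demand gives $s_0\ge\nu-b$. Thus the selected vertices form a cover of size at most $b$.

Conversely, given such a cover, place the ends in the switches so that exactly its vertices are selected. Join the blue ends to $w$, and the red ends to distinct dummies. Equality holds in (8.1), so all demands are met.

Now delete a set $B$ with $|B|<k$. The rest of the core is connected. Each surviving vertex of a switch or dummy keeps a neighbor in the core, unless $B$ is the neighbor set of that switch or dummy. In that case a blue switch is joined to $w\notin B$. A red switch or dummy is joined to its partner, whose neighbor set is different and which is therefore attached to the core. So $G_0+F$ is $k$-vertex-connected. □

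With two more vertices in the separators, we obtain a gap.

**Theorem 8.2** For every fixed $k\ge6$ there is $\varepsilon>0$ such that it is NP-hard to approximate $\mathrm{EVAP}(\ell,k)$ within a factor $1+\varepsilon$, or within an additive error $\varepsilon\ell$, even for $(k-1)$-vertex-connected graphs.

**Proof:** Consider 3SAT formulas with $m$ clauses, three distinct variables per clause, and five occurrences per variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\varepsilon_0m$ clauses [7]. Put $\rho=3m$. Order the occurrences of each variable cyclically, and write $o^+$ for the successor of $o$.

The core has a vertex $w$, a port $y_C$ for each clause, a port $z_o$ for each occurrence, and a set $\Omega$ of $k$ vertices adjacent to all other core vertices. Fix distinct $h,h'\in\Omega$ and a set $A\subseteq\Omega-\{h,h'\}$ of size $k-6$. In $T$, attach the ports $z_o$ to $h'$, and all remaining core vertices, including $h'$, to $h$.

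For an occurrence $o$ in a clause $C$, put $P_o=\{y_C,h,z_o,z_{o^+}\}\cup A$. Add a *gadget* with vertices $a_1,b_1,a_2,b_2,x$, each adjacent to all of $P_o$. Add the edges $a_1b_1$ and $a_2b_2$, and join $x$ to the other four vertices and to $w$. In $T$, attach $a_1$ to $y_C$, and attach $a_2$ and $x$ to $h$. If $o$ is positive, attach $b_2$ to $z_o$ and $b_1$ to $z_{o^+}$. If $o$ is negative, interchange these two ports.

Each pair $\{a_i,b_i\}$ has neighbor set $P_o\cup\{x\}$, and the whole gadget has neighbor set $P_o\cup\{w\}$. Both sets have size $k-1$.

Finally, add $\rho$ dummies. Each is adjacent to $w$ and to $k-2$ vertices of $\Omega$ including $h'$, and is attached to $h'$ in $T$. The graph $G_0$ is $(k-1)$-vertex-connected. Put $\delta(wh)=\rho$, $\delta(hh')=2\rho$ and $\delta(y_Ch)=\delta(z_oh')=1$, with all other demands 0. Lemma 8.1 gives $\ell=O(m)$.

*If the formula is satisfiable, then $2\rho$ edges suffice.* In the gadget of a true literal, join $a_1$ to a dummy and $b_2$ to $w$. For a false literal, join $a_2$ to a dummy and $b_1$ to $w$. Use each dummy once. All demands are met.

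Delete a set $B$ with $|B|<k$. The rest of the core is connected. A dummy that loses all its core neighbors is attached through its partner, because $B$ then contains no port. A gadget needs checking only if $P_o\subseteq B$, and then $B$ has at most one further vertex. If this vertex is $x$, both pairs are attached by their new edges. If it is $w$, the gadget is attached through its dummy. Otherwise the gadget is attached through the edge $xw$.

*A solution $F$ with $2\rho+\eta$ edges gives an assignment violating at most $122\eta$ clauses.* Call the side of $T-hh'$ containing $h$ the *inside*. At most $\eta$ edges of $F$ fail to cross this cut, and at most $\rho+2\eta$ inside ends are not at $w$.

Mark $\rho$ ends at $w$, one end in each pair $\{a_i,b_i\}$, and one end at each dummy. This leaves $2\eta$ ends unmarked. Call a gadget *clean* if all edges of $F$ that meet it cross the cut and have both ends marked. At most $6\eta$ gadgets are not clean. A clean gadget contains exactly two ends, one in each pair. Let $n_a$ and $n_b$ count the clean gadgets with ends $\{a_1,a_2\}$ and $\{b_1,b_2\}$, respectively.

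Every dummy and every gadget has a new edge that does not go to $w$. For all but at most $2\eta$ dummies, this edge crosses the cut. Counting inside ends not at $w$, first by their partners and then by their gadgets, gives
$$(\rho-2\eta)+n_b\le\rho+2\eta,\qquad(\rho-6\eta)-n_b+n_a\le\rho+2\eta.$$
Thus $n_b\le4\eta$ and $n_a\le12\eta$. All but at most $22\eta$ gadgets are therefore *proper*, meaning that their ends are exactly $\{a_1,b_2\}$ or $\{a_2,b_1\}$.

Call a variable *proper* if its five gadgets are proper and none of its five ports is itself an end of $F$. At most $24\eta$ variables are not proper. For a proper variable, the five ends at vertices $b_i$ must be attached in $T$ to five different ports. So either each occurrence $o$ uses $z_o$, or each uses $z_{o^+}$. Set the variable true in the first case and false in the second. A literal of a proper variable is then true exactly when its gadget has an end at $a_1$.

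By the demand at $y_C$, a clause $C$ is satisfied if its variables are proper and $y_C$ is not an end of $F$. So at most $5\cdot24\eta+2\eta=122\eta$ clauses are violated.

It is thus NP-hard to distinguish $\mathrm{opt}(G)=6m$ from $\mathrm{opt}(G)\ge6m+\varepsilon_0m/122$. Since $\ell=O(m)$, both assertions follow. □

## 9 Conclusion

For each fixed $k\ge4$, simultaneous augmentation is polynomially solvable when the edge requirements are bounded, and strongly NP-hard when they are not. Hence, unless P = NP, the algorithm of [10] for arbitrary $r$ has no counterpart for any $k\ge4$. For bounded requirements, its lower bound remains within a constant of the optimum, and is exact under the hypothesis of Theorem 3.1.

Two questions are left open. The first is the complexity for $k=3$ with unbounded requirements, even uniform ones. The second concerns running time. The exponent of our algorithm is triply exponential in $R$, whereas for $r\equiv k$ the algorithm of [12] has an exponent independent of $k$. We do not know whether the combined problem is fixed-parameter tractable in $R$.
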